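# Bilevel Optimization with Lower-Level Uniform Convexity: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization minimizes an upper-level objective evaluated at the solution of a lower-level problem. For lower-level functions that are uniformly convex with exponent $p\ge2$, the main theorem of Wu, Gong, Hao and Liu (2026) states that their algorithm UniBiO finds an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-5p+6})$ oracle calls. Most of their convergence proof is a high-probability analysis of a multistage inner solver.

In this paper, we prove the theorem without that analysis. Its parameter ranges allow the inner solver to reduce to one clipped gradient step, and a single exponential drift inequality then controls the lower-level variable over the whole run. The proof is self-contained, and its only tail bound is Markov's inequality. It also improves the complexity to $\widetilde O(\epsilon^{-3p+2})$ and replaces the light-tail assumption by bounded variance. Our parameter values differ from those in the appendix of Wu et al., and we show by example that those values cannot be kept.

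## 1 Introduction

Hyperparameter tuning, data cleaning and meta-learning all lead to problems of the form

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$

A point with small hypergradient $\nabla\Phi$ can be found efficiently when $g(x,\cdot)$ is strongly convex (Ghadimi & Wang, 2018). Wu et al. (2026) extend this theory to *lower-level uniform convexity* (LLUC), where the lower-level Hessian can be singular and $y^*$ is only Hölder continuous.

The hard part of their main theorem (their Theorem 5.1) is keeping the iterate $y_t$ near $y^*(x_t)$. They combine a regret bound, sub-Gaussian moment estimates and a martingale concentration inequality to analyze one epoch of the inner solver. Three inductions follow: over epochs, along a chain of points to bound the gradient, and over calls to the solver. A union bound and a transfer from fixed upper-level sequences to the actual iterates finish this part. We know of no other proof, which suggests a question:

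**Can a single one-step inequality replace the multistage analysis of the lower level?**

We show that it can, using two observations. First, an epoch of length two is exactly a clipped gradient step. Its increments are bounded, so $e^X\le1+X+X^2$ handles their exponential moments from any starting point. Second, a moving average of the minimizers $y^*(x_t)$ travels slowly enough for this step to follow it. Our contributions are the following.

- We prove the main theorem of Wu et al. for the same algorithm, with every parameter within its stated order and with the same probability guarantee. The lower-level analysis is one inequality (Lemma 5.2) and its summation (Corollary 5.3). It needs no warm start, stopping time or union bound over iterations.
- The same proof gives complexity $\widetilde O(\epsilon^{-3p+2})$ under bounded variance. The exponent agrees with theirs for $p=2$ and is better for $p>2$.
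- We show that the explicit schedule in their Theorem D.1 can fail, so any proof of the main theorem has to choose its own values. This example is not used in our proof.

## 2 Related Work

**Bilevel Optimization with Lower-Level Uniform Convexity.** The problem class, the algorithm, and the change of variables behind Theorem 4.1 are due to Wu et al. (2026). UniBiO builds on Hao et al. (2024) and on the Epoch-SGD method of Hazan & Kale (2014). We reprove everything we need from these papers.

**Bilevel Optimization with Lower-Level Strong Convexity.** The Neumann estimator and its analysis go back to Ghadimi & Wang (2018) and Hong et al. (2023). Our upper-level lemma is the normalized momentum argument of Cutkosky & Mehta (2020). The work closest to our approach is Gong et al. (2024). They replace periodic inner solves by one SGD step per iteration and view the lower level as a tracking problem. Their proof uses the moment generating function bounds of Cutler et al. (2023), which follow Harvey et al. (2019). It requires strong convexity, Lipschitz gradients and light tails.

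**Drift Analysis and Clipping.** Deriving occupation bounds from an exponential drift inequality is the method of Hajek (1982). Slowly moving comparators are standard in online learning (Zinkevich, 2003). Truncating gradients is known to give high-probability bounds without light tails (Nazin et al., 2019; Gorbunov et al., 2020) and to stabilize SGD on rapidly growing functions (Mai & Johansson, 2021). It has also been used for strongly convex tracking (Sankararaman & Narayanaswamy, 2023) and in a nested-loop bilevel method (Liu & Luo, 2025). Our addition is a drift inequality under LLUC that holds on the whole space.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $z=[y]^{\circ(p-1)}$ for the vector with entries $z_i=\operatorname{sgn}(y_i)|y_i|^{p-1}$. Following Wu et al., a derivative with respect to $z$ is the ordinary derivative after this change of variables. Rows of derivative matrices are indexed by the variable of differentiation. Put

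$$B=\nabla_{xy}g,\qquad J=\frac{d\nabla_yg}{dz},\qquad b=\frac{df}{dz},$$

all regarded as functions of $(x,y)$. The initial point is $(x_0,y_0)$, and $\Delta_y$ is an upper bound on $\|y_0-y^*(x_0)\|$.

In the lemmas and their proofs, constants hidden by $\lesssim$ and $O(\cdot)$ depend only on the constants in Assumptions 3.1–3.3, excluding $\Delta_\phi$. Orders in $\epsilon$ refer to $\epsilon\to0$, and $\widetilde O$ hides logarithmic factors.

### 3.1 The Problem Class

**Assumption 3.1.** For some $p\ge2$ and $\mu>0$, the following hold everywhere.

- (i) $g(x,y')\ge g(x,y)+\langle\nabla_yg(x,y),y'-y\rangle+\frac\mu p\|y'-y\|^p$.
- (ii) $\|\nabla_{yy}g\|\le L_0+L_1\|\nabla_yg\|$.
- (iii) $\nabla_yg$ is $l_{g,1}$-Lipschitz in $x$.
- (iv) $B$ and $J$ exist and are $l_{g,2}$-Lipschitz in $(x,y)$.
- (v) $\langle Jv,v\rangle\ge\mu\|v\|^2$ for all $v$, and $\|J\|\le C$.

**Assumption 3.2.** The derivatives $\nabla_xf$ and $b$ exist and are $l_{f,1}$-Lipschitz in $(x,y)$. Moreover, $\|b\|\le l_{f,0}$ and $\Phi(x_0)-\inf\Phi\le\Delta_\phi$.

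**Assumption 3.3.** The oracle returns unbiased estimates $\nabla_xF,\hat b,\nabla_yG,\hat B,\hat J$ of $\nabla_xf,b,\nabla_yg,B,J$. Their mean squared errors are at most $\sigma_f^2,\sigma_f^2,\sigma_{g,1}^2,\sigma_{g,2}^2,\sigma_{g,2}^2$, respectively. Different calls use independent samples.

**Remark 1:** These are Assumptions 3.2–3.4 of Wu et al., except that they require the error of $\nabla_yG$ to be sub-Gaussian. That condition implies ours by Jensen's inequality.

**Remark 2:** Wu et al. write the first half of (v) as $\lambda_{\min}(J)\ge\mu$, although $J$ need not be symmetric. Their proof uses $\|\mathrm{Id}-J/C\|\le1-\mu/C$, which implies our form.

If only the eigenvalues are bounded below, our results persist with constants that may depend on $d_y$. Indeed, by compactness the inner products $\langle v,w\rangle_J=\int_0^\infty\langle e^{-rJ}v,e^{-rJ}w\rangle\,dr$ are uniformly equivalent to the Euclidean one, and $\langle Jv,v\rangle_J=\|v\|^2/2$. This bounds $J^{-1}$. The only other use of the condition is in Lemma 5.4, which concerns a single point $(x,y)$ and can be proved in that inner product.

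Since $\Delta_\phi$ and $C$ are upper bounds, we enlarge them so that

$$\Delta_\phi\ge1,\qquad \sup\|J\|^2+\sigma_{g,2}^2\le\mu C.\tag{2}$$

The hypergradient estimator of UniBiO is

$$\hat\nabla f=\nabla_xF-\hat B\hat M\hat b,\qquad \hat M=\frac1C\sum_{q=0}^{Q-1}\prod_{j=1}^q\Big(\mathrm{Id}-\frac{\hat J_{q,j}}C\Big).\tag{3}$$

Here $\nabla_xF$ and $\hat b$ share a sample, and all other samples are independent. We denote the whole collection by $\bar\xi$. One evaluation costs $O(Q^2)$ gradient or Hessian-vector calls.

## 4 Implicit Differentiation under LLUC

Define $H=\nabla_xf-BJ^{-1}b$ and

$$l_p=\Big(\frac{p\,l_{g,1}}\mu\Big)^{\frac1{p-1}},\qquad L_{\phi_2}=l_{f,1}+\frac{l_{f,0}l_{g,2}+l_{g,1}l_{f,1}}\mu+\frac{l_{g,1}l_{f,0}l_{g,2}}{\mu^2},\qquad L_{\phi_1}=l_pL_{\phi_2}.$$

**Theorem 4.1** (Wu et al., 2026)**.** *Under Assumptions 3.1 and 3.2, $H$ is $L_{\phi_2}$-Lipschitz and $\Phi$ is differentiable with $\nabla\Phi(x)=H(x,y^*(x))$. With $r=\|x'-x\|$,*

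$$\|\nabla\Phi(x')-\nabla\Phi(x)\|\le L_{\phi_1}r^{\frac1{p-1}}+L_{\phi_2}r,\tag{4}$$

$$\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac{p-1}pL_{\phi_1}r^{\frac p{p-1}}+\tfrac12L_{\phi_2}r^2.\tag{5}$$

### 4.1 Proof Sketch

The formula is the classical implicit function theorem in the variable $z$. The continuity estimate uses the next lemma, which also contains everything our tracking argument needs to know about $g$. Both results are proved in Appendix A.

**Lemma 4.2.** *Under Assumption 3.1, for all $x,x',y$:*

- (a) $\langle\nabla_yg(x,y),y-y^*(x')\rangle\ge\frac\mu p\|y-y^*(x')\|^p-l_{g,1}\|x-x'\|\,\|y-y^*(x')\|$;
- (b) $\|y^*(x)-y^*(x')\|\le l_p\|x-x'\|^{1/(p-1)}$;
- (c) $\|\nabla_yg(x,y)\|\lesssim1+\|y-y^*(x)\|^{p-1}$.

**Remark:** By (a) and (c), far from the minimizer a fixed fraction of the negative gradient points towards it. This is why we never have to confine the iterates to a bounded region.

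## 5 Algorithm and Convergence Analysis

### 5.1 The Algorithm

We recall the two procedures of Wu et al.

**Algorithm 1: Epoch-SGD**$(\psi,\gamma_1,T_1,D_1,K)$. Let $w_1^1$ be the current lower-level iterate. For $k=1,2,\dots$, as long as $T_1+\dots+T_k\le K$:

1. For $j=1,\dots,T_k$, let $w_{j+1}^k$ be the projection of $w_j^k-\gamma_k\nabla\psi(w_j^k;\zeta_j^k)$ onto the ball with center $w_1^k$ and radius $D_k$.
2. Set $w_1^{k+1}=\frac1{T_k}\sum_{j=1}^{T_k}w_j^k$.
3. Set $T_{k+1}=2^{2(p-1)/p}T_k$, $\gamma_{k+1}=\gamma_k/2$ and $D_{k+1}=2^{-1/p}D_k$.

Return the last average, or $w_1^1$ if no epoch was run.

**Algorithm 2: UniBiO.** Set $x_1=x_0$ and $m_0=0$. Warm-start $y$ from $y_0$ by Epoch-SGD$(g(x_0,\cdot),\alpha_{0,1},K_{0,1},R_{0,1},K_0)$. For $t=1,\dots,T$:

1. If $I$ divides $t$, update $y$ by Epoch-SGD$(g(x_t,\cdot),\alpha_{t,1},K_{t,1},R_{t,1},K_t)$. Call the current value $y_t$.
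2. Set $m_t=\beta m_{t-1}+(1-\beta)\hat\nabla f(x_t,y_t;\bar\xi_t)$.
3. Set $x_{t+1}=x_t-\eta\,m_t/\|m_t\|$, with $0/0=0$.

For a scale $s\in(0,1)$ and a constant $\theta$, we choose

$$I=1,\qquad\alpha_{t,1}=2\theta s^p,\qquad R_{t,1}=2\theta s,\qquad K_{t,1}=2,\qquad K_0=0,\qquad K_t=2\ \ (t\ge1).\tag{6}$$

The warm start then does nothing, and each later call returns $(w_1^1+w_2^1)/2$. Thus

$$y_t=y_{t-1}-\theta s\operatorname{clip}\big(s^{p-1}\nabla_yG(x_t,y_{t-1};\zeta_t)\big),\qquad\operatorname{clip}(v)=\frac v{\max\{1,\|v\|\}}.\tag{7}$$

### 5.2 Main Results

Let $\mathcal F_y$ be the $\sigma$-algebra generated by the samples drawn in Epoch-SGD. We write $\mathbb E_y=\mathbb E[\,\cdot\mid\mathcal F_y]$, which is the expectation over $\bar\xi_1,\dots,\bar\xi_T$ with those samples held fixed.

**Theorem 5.1.** *Under Assumptions 3.1–3.3, there are constants $\theta,c_0\in(0,\frac12]$ with the following property. Given $\epsilon>0$ and $\delta\in(0,1)$, let $s$ be the largest positive number such that $n:=s^{-2p+2}$ is an integer and*

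$$s\le c_0\min\Big\{\epsilon,\ \big(1+\Delta_y+\sqrt{\log(2/\delta)}\big)^{-1}\Big\}.\tag{8}$$

*Run UniBiO with (6) and*

$$1-\beta=s^2,\qquad\eta=s^{3p-3},\qquad Q=\Big\lceil\frac{2C}\mu\log\frac1s\Big\rceil,\qquad T\ge\frac{\Delta_\phi}{\eta s}.$$

*Then, with probability at least $1-\delta$ over $\mathcal F_y$,*

$$\frac1T\sum_{t=1}^T\mathbb E_y\|\nabla\Phi(x_t)\|\le\epsilon.$$

*For the least such $T$, the number of oracle calls is $O(\Delta_\phi s^{-3p+2}\log^2(1/s))=\widetilde O(\epsilon^{-3p+2})$.*

**Remark:** Since $s=\Theta(\epsilon)$ and $3p-2\le5p-6$, this contains Theorem 5.1 of Wu et al.:

| Quantity | Their statement | Here |
|---|---|---|
| $\alpha_{t,1},\ K_{t,1},\ R_{t,1}$ | $O(1)$ | $\Theta(\epsilon^p),\ 2,\ \Theta(\epsilon)$ |
| $K_t$ | $\widetilde O(\epsilon^{-2p+2})$ | at most $2$ |
| $I$ | $O(\epsilon^{-2})$ | $1$ |
| $Q,\ 1-\beta,\ \eta$ | $\widetilde O(1),\ \Theta(\epsilon^2),\ \Theta(\epsilon^{3p-3})$ | the same |
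| $T$ | $C_1\Delta_\phi/(\eta\epsilon)$, with $C_1$ large | the same, for any $C_1\ge\epsilon/s$ |
| Oracle calls | $\widetilde O(\epsilon^{-5p+6})$ | $\widetilde O(\epsilon^{-3p+2})$ |

The dependence on $1/\delta$ is polylogarithmic, and it disappears once $\epsilon$ attains the minimum in (8). We do not use the explicit values in their Theorem D.1, because Appendix D shows that the conclusion can fail for them.

### 5.3 Proof Sketch

We state the steps here, in the setting of Theorem 5.1, and prove them in Appendices B and C. Put $x_j=x_0$ for $j<0$ and $y_j^*=y^*(x_j)$. Define

$$u_t=\frac1n\sum_{j=t-n+1}^ty_j^*,\qquad V_t=\sqrt{1+\|y_t-u_t\|^2/s^2}.$$

Any two of $x_{t-n},\dots,x_t$ are within $n\eta=s^{p-1}$ of each other. By Lemma 4.2(b), their minimizers are within $l_ps$. Since $u_t-u_{t-1}=(y_t^*-y_{t-n}^*)/n$, we have for $t-n\le j\le t$

$$\|u_{t-1}-y_j^*\|\le l_ps,\qquad\|u_t-y_j^*\|\le l_ps,\qquad\|u_t-u_{t-1}\|\le l_ps/n.\tag{9}$$

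**Lemma 5.2** (Drift inequality)**.** *If the constant $\theta$ is small enough, there are constants $A>0$ and $\kappa\in(0,1]$ such that, for all $t\ge1$,*

$$\mathbb E\big[e^{V_t}\mid\text{all samples before iteration }t\big]\le\exp\Big(V_{t-1}+\frac{A-\kappa\min\{V_{t-1},n\}}n\Big).\tag{10}$$

**Remark:** At distance of order $s$ from the minimizer, uniform convexity guarantees the step (7) a mean progress of order $s^{2p-1}$. The Hölder bound allows $y_t^*$ to move by order $s^3$ per iteration, which is too much when $p>2$. The average $u_t$ moves only by order $s/n=s^{2p-1}$.

**Corollary 5.3** (Tracking)**.** *If $c_0$ is small enough, then with probability at least $1-\delta$ we have $\frac1T\sum_{t=1}^T\mathbb E_y\|y_t-y_t^*\|\lesssim s$.*

The other two lemmas are standard.

**Lemma 5.4** (Estimator)**.** *At every fixed $(x,y)$, we have $\|\mathbb E\hat\nabla f-H\|\lesssim s$ and $\mathbb E\|\hat\nabla f-\mathbb E\hat\nabla f\|^2\lesssim1$.*

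**Lemma 5.5** (Normalized momentum)**.** *Let $\eta>0$ and $\beta\in[0,1)$ be arbitrary. Let $\Psi$ be a $C^1$ function with $\|\nabla\Psi(x)-\nabla\Psi(x')\|\le\rho$ whenever $\|x-x'\|\le\eta$. Suppose the estimate in step 2 of Algorithm 2 equals $\nabla\Psi(x_t)+v_t+N_t$, where the $N_t$ are martingale differences with $\mathbb E\|N_t\|^2\le\sigma^2$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Psi(x_t)\|\le\frac{\Psi(x_1)-\inf\Psi}{\eta T}+\frac{2\|\nabla\Psi(x_1)\|}{(1-\beta)T}+2\sigma\sqrt{1-\beta}+\frac{2\rho}{1-\beta}+\frac2T\sum_{t=1}^T\mathbb E\|v_t\|.$$

For $\Psi=\Phi$, each term on the right is $O(s)$, which gives the theorem.

## 6 Conclusion

With epochs of length two, the lower-level analysis of UniBiO reduces to one drift inequality for the distance to a moving average of minimizers. This proves the main theorem of Wu et al. under a weaker noise assumption and with complexity $\widetilde O(\epsilon^{-3p+2})$. We do not know whether this exponent is optimal for $p>2$.

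## A Proofs in Section 4

Assumption 3.1 gives $\|B\|\le l_{g,1}$ and $\|J^{-1}\|\le1/\mu$. By (i), $y^*(x)$ exists and is the unique zero of $\nabla_yg(x,\cdot)$.

### A.1 Proof of Lemma 4.2

Apply (i) at $x'$ with $y'=y^*(x')$. Since $g(x',y')\le g(x',y)$, we get $\langle\nabla_yg(x',y),y-y'\rangle\ge\frac\mu p\|y-y'\|^p$. Now (iii) gives (a), and taking $y=y^*(x)$ in (a) gives (b).

For (c), the chain rule gives $\nabla_{yy}g=(p-1)\operatorname{diag}(|y_i|^{p-2})J$. At $y^*(x)$ this matrix has norm at most $L_0$ by (ii), so $(p-1)\|y^*(x)\|_\infty^{p-2}\le L_0/\mu$. Put $r=\|y-y^*(x)\|$. On the segment from $y^*(x)$ to $y$,

$$\|\nabla_{yy}g\|\le(p-1)C\big(\|y^*(x)\|_\infty+r\big)^{p-2}\lesssim1+r^{p-2}.$$

Integrating gives $\|\nabla_yg(x,y)\|\lesssim r+r^{p-1}\lesssim1+r^{p-1}$. ∎

### A.2 Proof of Theorem 4.1

As functions of $(x,z)$, both $f$ and $\nabla_yg$ have continuous partial derivatives, and $J$ is invertible. By the implicit function theorem applied to $\nabla_yg=0$, the map $x\mapsto[y^*(x)]^{\circ(p-1)}$ is $C^1$ with derivative $-BJ^{-1}$. The chain rule gives $\nabla\Phi(x)=H(x,y^*(x))$.

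The factors $B,J^{-1},b$ are bounded by $l_{g,1},1/\mu,l_{f,0}$. They are Lipschitz with constants $l_{g,2},l_{g,2}/\mu^2,l_{f,1}$, where we use $J_1^{-1}-J_2^{-1}=J_1^{-1}(J_2-J_1)J_2^{-1}$. Changing one factor at a time shows that $H$ is $L_{\phi_2}$-Lipschitz. Lemma 4.2(b) then gives (4), and integrating (4) along a segment gives (5). ∎

## B Proofs of Section 5.3

### B.1 Proof of Lemma 5.2

Condition on the samples before iteration $t$, which determine $x_t$, $y_{t-1}$ and $u_{t-1}$. Write

$$a=\frac{y_{t-1}-u_{t-1}}s,\qquad V=V_{t-1}\ge1,\qquad W=\frac{V^{p-1}}n,\qquad h=s^{p-1}\nabla_yg(x_t,y_{t-1}).$$

The step (7) is $-\theta s\,d$ with $d=\operatorname{clip}(h+\omega)$, where $\mathbb E\omega=0$ and $\mathbb E\|\omega\|^2\le\sigma_{g,1}^2/n$. Until $\theta$ is chosen, hidden constants do not depend on it.

*The gradient.* For $t-n\le j\le t$, put $r_j=\|y_{t-1}-y_j^*\|/s$. By (9), $|r_j-V|\le1+l_p$. Hence $r_j\lesssim V$ and $r_j^p\ge2^{1-p}V^p-(1+l_p)^p$. Since $\|x_t-x_j\|\le s^{p-1}$, Lemma 4.2(a) gives, with $c=2^{1-p}\mu/p$,

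$$\Big\langle h,\frac{y_{t-1}-y_j^*}s\Big\rangle\ge\frac1n\Big(\frac\mu pr_j^p-l_{g,1}r_j\Big)\ge\frac{cV^p-O(V)}n.$$

Averaging over $t-n\le j<t$ gives the first bound below, and Lemma 4.2(c) gives the second:

$$\langle h,a/V\rangle\ge cW-O(1/n),\qquad\|h\|\lesssim W+n^{-1/2}.\tag{11}$$

*The clipping.* The function $\ell(v)=1/\max\{1,\|v\|\}$ is 1-Lipschitz. Put $\lambda=\ell(h+\omega)\le1$, so that $d=\lambda h+\lambda\omega$, and put $P=W\,\mathbb E\lambda$. Then

$$\|\mathbb E[\lambda\omega]\|=\big\|\mathbb E[(\ell(h+\omega)-\ell(h))\,\omega]\big\|\le\mathbb E\|\omega\|^2\lesssim1/n.$$

Also, $\|d\|\le1$ and (11) give $\|d\|\lesssim\min\{1,\lambda W\}+n^{-1/2}+\|\omega\|$, and $\min\{1,\lambda W\}^2\le\lambda W$. Therefore

$$\mathbb E\langle d,a/V\rangle\ge cP-O(1/n),\qquad\mathbb E\|d\|^2\lesssim P+1/n.\tag{12}$$

By Jensen's inequality, (11) and $W\ge V/n$,

$$P\ge\frac W{1+\mathbb E\|h+\omega\|}\gtrsim\frac W{1+W}\ge\frac{\min\{V,n\}}{2n}.\tag{13}$$

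*The exponential moment.* Let $X=\sqrt{1+\|a-\theta d\|^2}-V$. The map $a\mapsto\sqrt{1+\|a\|^2}$ is 1-Lipschitz, so $|X|\le\theta\|d\|\le1$ and, by (9), $V_t\le V+X+l_p/n$. Concavity of the square root gives $X\le-\theta\langle d,a/V\rangle+\theta^2\|d\|^2/2$. From $e^X\le1+X+X^2$ and (12),

$$\mathbb Ee^X\le1-\theta\,\mathbb E\langle d,a/V\rangle+\tfrac32\theta^2\,\mathbb E\|d\|^2\le1-\big(c\theta-O(\theta^2)\big)P+O(1/n).$$

Fix $\theta$ so that $c\theta-O(\theta^2)\ge c\theta/2$. Now (13) and $1+r\le e^r$ give (10). ∎

### B.2 Proof of Corollary 5.3

We use $V_t\le\min\{V_t,n\}+e^{V_t-n}$ and bound both terms by (10).

Put $S=\frac\kappa n\sum_{t=1}^T\min\{V_t,n\}$. Then $S\le V_T+\frac\kappa n\sum_{t=0}^{T-1}\min\{V_t,n\}$, so iterating (10) gives

$$\mathbb Ee^S\le e^{V_0+AT/n}.$$

Next, let $M=(A+1)/\kappa$, and take $c_0$ small enough that $n\ge M$. If $V_{t-1}\ge M$, the right side of (10) is at most $e^{-1/n}e^{V_{t-1}}$. Otherwise it exceeds this by at most $e^M(e^{A/n}-e^{-1/n})\lesssim1/n$. Thus $\mathbb Ee^{V_t}\le e^{-1/n}\,\mathbb Ee^{V_{t-1}}+O(1/n)$, and summing the geometric series gives

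$$\mathbb Ee^{V_t}\lesssim e^{V_0}\qquad\text{for all }t.$$

By (8) and $V_0\le1+\Delta_y/s$, we have $(2/\delta)e^{V_0}\le e^{1/s^2}$. Markov's inequality, used twice with failure probability $\delta/2$, shows that with probability at least $1-\delta$,

$$\mathbb E_ye^S\le e^{s^{-2}+AT/n}\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\mathbb E_ye^{V_t}\lesssim e^{s^{-2}}.$$

On this event, Jensen's inequality gives $\mathbb E_yS\le s^{-2}+AT/n$. Hence

$$\frac1T\sum_{t=1}^T\mathbb E_yV_t\lesssim\frac n{Ts^2}+1+e^{s^{-2}-n}\le3,$$

because $T\ge s^{-3p+2}\ge ns^{-2}$ and $n\ge s^{-2}$. Finally, $\|y_t-y_t^*\|\le s(V_t+l_p)$ by (9). ∎

### B.3 Proof of Lemma 5.4

Put $\nu=1-\mu/(2C)$. By (v) and (2), for every $v$,

$$\mathbb E\|(\mathrm{Id}-\hat J/C)v\|^2\le\Big(1-\frac{2\mu}C+\frac{\|J\|^2+\sigma_{g,2}^2}{C^2}\Big)\|v\|^2\le\nu^2\|v\|^2.$$

Independence and the triangle inequality in $L^2$ give $(\mathbb E\|\hat Mv\|^2)^{1/2}\le\frac1C\sum_{q\ge0}\nu^q\|v\|=2\|v\|/\mu$. The factors $\hat B,\hat M,\hat b$ are independent, so $\mathbb E\|\hat B\hat M\hat b\|^2\lesssim1$. Since $\nabla_xF$ has bounded variance, so does $\hat\nabla f$.

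The display also gives $\|\mathrm{Id}-J/C\|\le\nu$, by Jensen's inequality. Since $\mathbb E\hat M=J^{-1}-(\mathrm{Id}-J/C)^QJ^{-1}$, the bias is at most $l_{g,1}l_{f,0}\nu^Q/\mu$. Our choice of $Q$ gives $\nu^Q\le s$. ∎

### B.4 Proof of Lemma 5.5

Let $e_t=m_t-\nabla\Psi(x_t)$. Since $\langle\nabla\Psi(x_t),m_t/\|m_t\|\rangle\ge\|m_t\|-\|e_t\|\ge\|\nabla\Psi(x_t)\|-2\|e_t\|$, we have

$$\|\nabla\Psi(x_t)\|\le\frac{\Psi(x_t)-\Psi(x_{t+1})}\eta+\rho+2\|e_t\|.\tag{14}$$

Unrolling the momentum recursion gives

$$e_t=-\beta^t\nabla\Psi(x_1)+\sum_{j=1}^t\beta^{t-j}\Big[(1-\beta)(N_j+v_j)+\beta\big(\nabla\Psi(x_{j-1})-\nabla\Psi(x_j)\big)\Big].$$

The $N_j$ are orthogonal in $L^2$, so

$$\mathbb E\|e_t\|\le\beta^t\|\nabla\Psi(x_1)\|+\sigma\sqrt{1-\beta}+\frac{\beta\rho}{1-\beta}+(1-\beta)\sum_{j=1}^t\beta^{t-j}\,\mathbb E\|v_j\|.$$

Take expectations in (14), insert this bound, and average over $t$. ∎

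## C Proof of Main Theorem 5.1

Fix lower-level samples in the event of Corollary 5.3. The $\bar\xi_t$ are independent of these samples, and $(x_t,y_t)$ is now a function of $\bar\xi_1,\dots,\bar\xi_{t-1}$. Let $N_t$ be $\hat\nabla f(x_t,y_t;\bar\xi_t)$ minus its mean over $\bar\xi_t$. The $N_t$ are martingale differences under $\mathbb E_y$.

By Theorem 4.1 and Lemma 5.4, Lemma 5.5 applies to $\Psi=\Phi$ with

$$\sigma\lesssim1,\qquad\rho\lesssim\eta^{1/(p-1)}=s^3,\qquad\|v_t\|\lesssim s+\|y_t-y_t^*\|.$$

A unit step against the gradient in (5) shows that $\|\nabla\Phi(x_1)\|\le\Delta_\phi+L_{\phi_1}+L_{\phi_2}\lesssim\Delta_\phi$. Using $T\ge\Delta_\phi/(\eta s)$, $1-\beta=s^2$ and Corollary 5.3, the five terms of Lemma 5.5 give

$$\frac1T\sum_{t=1}^T\mathbb E_y\|\nabla\Phi(x_t)\|\lesssim s+\frac\eta s+s+s+s\lesssim s\le c_0\epsilon.$$

The hidden constant does not depend on $c_0$, so the average is at most $\epsilon$ once $c_0$ is small enough. Each iteration makes $O(Q^2)$ oracle calls, and the least admissible $T$ is $\lceil\Delta_\phi s^{-3p+2}\rceil$. ∎

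## D The Explicit Schedule of Wu et al.

Lemma C.4 of Wu et al. needs each ball of Epoch-SGD to contain the minimizer. Their Theorem D.1 pairs an initial radius of order $\epsilon$ with an initial step size of order one, and this does not ensure containment. Early epochs then see only the sign of the stochastic gradient, so skewed noise drives $y$ away from $y^*$.

For $p=2$ and small $\epsilon$, that schedule has $R_{0,1}\le\|y_0-y^*(x_0)\|$ and, for $t\ge1$,

$$\begin{gathered}\alpha_{t,1}=\alpha=\Theta(1),\qquad R_{t,1}=R=\Theta(\epsilon),\qquad2\le K_{t,1}\le K_t,\\ I=\Theta(\epsilon^{-2}),\qquad1-\beta=\Theta(\epsilon^2),\qquad\eta=\Theta(\epsilon^3),\qquad T=\Theta(\epsilon^{-4}).\end{gathered}\tag{15}$$

**Proposition D.1.** *There is an instance with $p=2$ and bounded noise, satisfying Assumptions 3.1–3.3, on which every such schedule gives $\frac1T\sum_t\mathbb E_y|\Phi'(x_t)|\ge\frac12$ with probability $1-O(\epsilon)$.*

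*Proof.* Let $\zeta$ equal $1$ with probability $3/4$ and $-3$ otherwise. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[\frac12,\infty)$. Take

$$G(x,y;\zeta)=\tfrac12y^2-\zeta y,\qquad F=f=\sin(x+\chi(y)),\qquad y_0=0.$$

The assumptions hold, with $y^*=0$, $\Phi(x)=\sin x$ and $\hat\nabla f=\cos(x+\chi(y))$. The warm start leaves $y$ at $0$.

During a later call, all iterates stay within $\sum_kD_k\le4R$ of the starting point $y$. Suppose $y\le\frac12$ and $\epsilon$ is small, so that they stay below $\frac34$.

In an epoch with $\gamma_k\ge8D_k$, the sample $\zeta=1$ sends the next iterate to $w_1^k+D_k$, and the other sample leaves it at least $w_1^k-D_k$. Since $T_k\ge2$, such an epoch moves the center to the right by at least $D_k/4$ in expectation. The first epoch is of this kind. As $\gamma_k=\alpha D_k^2/R^2$, all other kinds of epoch have $D_k<8R^2/\alpha$, and together they move the center by at most $32R^2/\alpha$. The output $y'$ therefore satisfies $\mathbb E[y'-y]\ge R/8$ for small $\epsilon$.

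Let $U(y)=(\frac12-y)_+^2$. Its derivative is 2-Lipschitz, so from every starting point $y$,

$$\mathbb EU(y')\le U(y)-\tfrac R4\big(\tfrac12-y\big)_++16R^2.$$

Sum this over $\lfloor T/I\rfloor+1$ calls, continuing the run for one extra call. Each value of $y$ is used for at most $I$ iterations, so

$$\frac1T\sum_{t=1}^T\mathbb E\big(\tfrac12-y_t\big)_+=O\Big(\frac I{TR}+R\Big)=O(\epsilon).$$

Now apply Lemma 5.5 to $\Psi(x)=\cos x$, with $N_t=0$, $\rho=\eta$ and $|v_t|\le\|\chi'\|_\infty(\frac12-y_t)_+$. By (15), it gives $\frac1T\sum_t\mathbb E|\sin x_t|=O(\epsilon)$. Since $|\Phi'(x)|=|\cos x|\ge1-|\sin x|$, Markov's inequality finishes the proof. ∎
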